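# An Oracle Where Circuits Are Learnable with an NP Assistant but $\mathrm{S}_2^p=\mathrm{EXP}^{\mathrm{NP}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinodchandran showed that if Boolean circuits are learnable with an NP teaching assistant, then the Karp–Lipton collapse improves from $\mathrm S_2^p$ to $\mathrm{P^{NP}}$. We determine how much of the chain $\mathrm{P^{NP}}\subseteq\mathrm{P^{prMA}}\subseteq\mathrm L_2^p\subseteq\mathrm S_2^p\subseteq\mathrm{ZPP^{NP}}$ such a learner brings down to $\mathrm{P^{NP}}$ by relativizing proofs. A short diagonalization shows that learnability alone gives $\mathrm{P^{prMA}}=\mathrm{P^{NP}}$. Our main result is that it goes no further. Relative to an oracle, circuits are learnable with an NP assistant and $\mathrm L_2^p=\mathrm S_2^p=\mathrm{EXP^{NP}}$. The same oracle satisfies $\mathrm{NP}\subseteq(\mathrm{UP}\cap\mathrm{coUP})/\mathrm{poly}$. Hence no relativizing proof can replace P/poly in Vinodchandran's theorem by this larger class.

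## 1 Introduction

This paper concerns the consequences of learning Boolean circuits in the *teaching assistant* model of Arvind and Vinodchandran [2]. Vinodchandran [18] proved two such consequences. If circuits are learnable with an NP assistant, then $\mathrm{SAT}\in\mathrm{P/poly}$ implies $\mathrm{PH}=\mathrm{P^{NP}}$, and $\mathrm{P^{NP}}$ does not have circuits of any fixed polynomial size. We ask how far these implications can be strengthened.

**NP assistants: learning without randomness.** An NP assistant answers NP questions that may refer to the target concept, and the learner who consults it is deterministic. A randomized learner can learn circuits with this help, by the algorithm of Bshouty et al. [3]. That algorithm repeatedly samples from the circuits not yet refuted. Cai's proof of $\mathrm S_2^p\subseteq\mathrm{ZPP^{NP}}$ [4] samples unrefuted witnesses in the same way, and a sufficiently strong pseudorandom generator derandomizes both algorithms [15].

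This suggests an explanation for Vinodchandran's theorem. Perhaps a deterministic learner already gives $\mathrm S_2^p=\mathrm{P^{NP}}$, and small circuits for SAT are needed only for Sengupta's collapse $\mathrm{PH}=\mathrm S_2^p$ (see [4]). We show that this explanation fails relative to an oracle.

**The class $\mathrm L_2^p$ and its role.** Korten and Pitassi [17] introduced $\mathrm L_2^p$, the class of problems that reduce to finding the least element of an efficiently computable linear order. By [4, 9, 17],
$$\mathrm{P^{NP}}\subseteq\mathrm{P^{prMA}}\subseteq\mathrm L_2^p\subseteq\mathrm S_2^p\subseteq\mathrm{ZPP^{NP}}.$$
The last four classes are all targets of Karp–Lipton theorems. The collapse to $\mathrm{P^{prMA}}$ is due to Chakaravarthy and Roy [5], and Hirsch and Volkovich [9, 10] refine it using input-oblivious classes. The chain therefore gives a scale on which to measure a learning assumption.

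**Earlier work on learning and relativization.** The oracles of Wilson [19] and Heller [7] are cited in [18] as an obstacle to proving that the learner exists. Aaronson [1] gave an oracle that rules out even randomized learners when their NP queries are parallel. These results concern worlds where learning fails. To limit the *consequences* of learning, we need a world where it succeeds.

In the other direction, Fortnow and Klivans [6] and Klivans, Kothari and Oliveira [14] derived circuit lower bounds from deterministic exact learners. Köbler and Watanabe [16] showed that the collapse to $\mathrm{ZPP^{NP}}$ needs only $\mathrm{NP}\subseteq(\mathrm{NP}\cap\mathrm{coNP})/\mathrm{poly}$, so one might hope to weaken the hypothesis of [18] in the same way.

**Results of this paper.** Our main result, Theorem 2, gives an oracle relative to which circuits are learnable with an NP assistant while
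$$\mathrm L_2^p=\mathrm S_2^p=\mathrm{AM}=\mathrm{EXP^{NP}}\subseteq(\mathrm{UP}\cap\mathrm{coUP})/\mathrm{poly}.$$
In this world $\mathrm{E^{NP}}$ also has nondeterministic circuits with linearly many wires. Thus the circuit lower bound of [18] has no relativizing extension to nondeterministic circuits.

Theorem 3 shows that, for every oracle above a fixed set, learnability can be arranged without changing the class NP. Theorem 4 complements these limits: learnability implies $\mathrm{P^{prMA}}=\mathrm{P^{NP}}$ relative to every oracle. That theorem is a direct adaptation of the method of [14].

The difficulty in the main result is that a linear order gives rise to threshold concepts. Learning these calls for binary search, and help with binary search tends to reveal the end of the order. We therefore give each element a table that helps with searching only the elements before it. The tables would themselves be new concepts to learn, so we lock their entries with random keys. An NP machine can guess the keys, but a small circuit has little access to them.

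Several ingredients are borrowed. Random keys are used to hide oracle information in [8, 11]. Querying the likely oracle positions first goes back to [12]. Halving with a sampled majority is from [3], and the final coding follows [7, 19].

## 2 Notation and preliminaries

We identify sets with their characteristic functions.

**Complexity theory.** A language $L$ is in $\mathrm L_2^p$ if there are a polynomial $p$ and a polynomial-time relation with the following property [17]. For each $x$, the relation defines a strict linear order on $\{0,1\}^{p(|x|)}$ whose least element begins with the bit $L(x)$. Letting each of two provers propose an element shows that $\mathrm L_2^p\subseteq\mathrm S_2^p$ relative to every oracle.

A $\mathrm{P^{prMA}}$ machine queries a promise problem in MA. It must be correct however the queries outside the promise are answered.

**Learning theory.** The size of a circuit is the length of its binary encoding. There are fewer than $2^{l+1}$ oracle circuits of size at most $l$, and each makes at most $l$ queries, of length at most $l$. We need only the following case of the definitions in [2, 18].

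**Definition 1.** CIRCUITS *is* FP*-learnable with an* NP*-assistant if there are a deterministic polynomial-time learner and a nondeterministic polynomial-time machine $N$ as follows. Let the target $c:\{0,1\}^n\to\{0,1\}$ have a circuit of size at most $l$. The learner receives $\langle0^n,0^l\rangle$, may ask whether $N^c$ accepts $\langle0^n,0^l,z\rangle$ for strings $z$ of its choice, and outputs a circuit for $c$.*

Relative to an oracle $O$, both machines may query $O$, and the target and output circuits may contain $O$-gates.

An NP assistant can answer ordinary NP queries, and it lets the learner find a counterexample to a proposed circuit by prefix search. It therefore suffices to give a deterministic polynomial-time learner that uses an NP oracle and equivalence queries whose hypotheses are circuits.

## 3 Learning circuits over a locked oracle

An *index* of level $d\ge1$ is a string $j\in\{0,1\}^d$. A *name* with index $j$ is a string $ju$ with $|u|=13|j|$, and its level is that of $j$. A *key function* $\kappa$ assigns to each index $j$ a string of length $13|j|$. The names $j\kappa(j)$ are *valid*, and $U$ denotes the set of valid names.

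A *world* consists of

- a set $B$ of indices;
- a linear order $<_d$ on the indices of each level $d$;
- for each index $r$ of level $d$, a *guide* $\varphi_r$, which is a strictly increasing map from $\{j:j\le_d r\}$ to $\{0,\dots,2^d-1\}$.

Different guides need not agree. The *locked oracle* $O$ of the world contains exactly the following strings:

- $0bv$, where $v$ is a valid name whose index $j$ satisfies $B(j)=b$;
- $1vv'$, where $v,v'$ are valid names of the same level $d$ whose indices satisfy $j<_dj'$.

Two queries to $O$ test whether a name is valid. Guessing a key shows that $B\in\mathrm{UP}^O\cap\mathrm{coUP}^O$. Hence $\mathrm{NP}^{O\oplus B}=\mathrm{NP}^O$.

**Theorem 1.** *There are a set $R$ and a key function $\kappa\in\mathrm{FP}^R$ with the following property. Consider any world in which $R$ and the map $(r,j)\mapsto\varphi_r(j)$ are computable in polynomial time with oracle $B$. Relative to its locked oracle,* CIRCUITS *is learnable in deterministic polynomial time with an* NP *oracle and at most $2l+4$ equivalence queries. In particular, it is* FP*-learnable with an* NP*-assistant.*

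*Proof.* We first pretend that every valid name carries a numerical position in its order, and we construct a halving strategy that reads few positions. The set $R$ records this strategy. We then give a learner that makes up the positions as it needs them.

**Assignments.** Put $\varepsilon=1/100$. Let $q_0\ge32/\varepsilon^2$ be an absolute constant, large enough for the counting estimates below. Given $n,l\ge1$, set
$$M=2l+4,\qquad q=\max\{q_0,n,2lM\},\qquad\lambda=\varepsilon/q.$$
Level $d$ is *short* if $2^d<q^3$, and *long* if $q^3\le2^d\le2^q$. Let $V$ be the set of names of long level.

A *position* at level $d$ is a pair $(e,z)$ with $1\le e\le2^{5d}$ and $0\le z<2^d$. We call $e$ its *label*, and we order positions lexicographically. A *value* consists of a bit and a position. Thus a name $v$ of level $d$ has $A_v=2^{6d+1}$ possible values. Put $\beta_v=A_v/\lambda$.

An *assignment* gives each name in $V$ either a value or the symbol $\bot$. It is *legal* if it gives $\bot$ to every invalid name. For a partial assignment $\rho$, let $\bar\rho$ be its completion by $\bot$.

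A *probe* specifies, for every partial assignment $\rho$, a random set $Q_\rho\subseteq V\setminus\operatorname{dom}\rho$ of size at most $q$. We call $\rho$ *settled* for the probe if
$$\mathbb E\prod_{v\in Q_\rho\cap U}(1+\beta_v)\le1+\varepsilon.$$
This implies $\Pr[Q_\rho\cap U\ne\emptyset]\le\varepsilon$. We identify a leaf of a decision tree with the partial assignment along its path.

**Claim 1.** *Fix a probe and an integer $t\ge1$, and choose the keys independently and uniformly. With probability at least $1-2^{-t}$, there is a decision tree of depth at most $qt$ that queries only valid names and has only settled leaves.*

*Proof of claim.* For nonempty $S\subseteq V$, put
$$\nu_\rho(S)=\varepsilon^{-1}\Pr[S\subseteq Q_\rho]\prod_{v\in S}\beta_v.$$
This number does not depend on the keys. It vanishes unless $|S|\le q$ and $S$ avoids $\operatorname{dom}\rho$, and the sums below range over such nonempty sets. Expanding the product shows that $\rho$ is settled exactly when $\sum_{S\subseteq U}\nu_\rho(S)\le1$. Define
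$$\Phi_0(\rho)=1,\qquad
\Phi_{i+1}(\rho)=\sum_{S\subseteq U}\nu_\rho(S)\sum_{\tau}\Phi_i(\rho\cup\tau),$$
where $\tau$ ranges over all assignments to $S$.

We show by induction that if $\Phi_i(\rho)<1$, then a tree of the required kind and of depth at most $qi$ exists starting from $\rho$. For $i=0$ this is vacuous. Suppose $\Phi_{i+1}(\rho)<1$. If $\rho$ is settled, stop. Otherwise the coefficients $\nu_\rho(S)$ sum to more than 1, so some $S\subseteq U$ with a positive coefficient has inner sum less than 1. Query $S$ and apply the induction hypothesis to each answer.

It remains to bound $\mathbb E\,\Phi_t(\emptyset)$. Put $p_v=2^{-13d}$ for a name $v$ of level $d$. Every set $S$ satisfies $\Pr[S\subseteq U]\le\prod_{v\in S}p_v$. For $v\in V$,
$$p_v\beta_v(A_v+1)\le\frac{8\cdot2^{-d}}{\lambda}\le\frac8{\varepsilon q^2}\le\frac{\varepsilon}{4q}.$$
Consequently, for every $\rho$,
$$\sum_{S\subseteq V}\nu_\rho(S)\prod_{v\in S}p_v(A_v+1)
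\le\frac1\varepsilon\sum_{i\ge1}\binom qi\Big(\frac\varepsilon{4q}\Big)^i\le\frac12.\tag{1}$$
Expand $\Phi_t(\emptyset)$ as a sum over sequences $(S_1,\tau_1,\dots,S_t,\tau_t)$. The sets in a sequence are disjoint, so they all lie in $U$ with probability at most $\prod_i\prod_{v\in S_i}p_v$. Applying (1) $t$ times, beginning with the innermost sum, gives $\mathbb E\,\Phi_t(\emptyset)\le2^{-t}$. Markov's inequality finishes the proof. □

**Counting consistent circuits under noise.** A *context* is a tuple $(n,l,\sigma,H)$. Here $\sigma$ describes arbitrary keys, bits and orders for the short levels, and $H$ is a list of at most $M$ labelled examples of length $n$. Since $\sigma$ takes $O(q^3\log q)$ bits, at most $2^{q^4}$ contexts have parameter $q$.

Fix a context. We evaluate a circuit *under an assignment* $a$ as follows.

- Queries of short level are answered from $\sigma$, and ill-formed queries are answered no.
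- A long query $0bv$ reads $a(v)$. The answer is yes if this is a value with bit $b$.
- A long query $1vv'$ reads $a(v)$ and $a(v')$. The answer is yes if both are values and the first has the smaller position.

A circuit of size at most $l$ reads at most $2lM\le q$ names over all the examples in $H$.

Obtain $\tilde a$ from $a$ by replacing each entry, independently with probability $\lambda$, by a uniformly random value. Let $Z_H(a)$ be the expected number of $n$-input circuits of size at most $l$ that agree with $H$ under $\tilde a$.

A *run* is a pair $T=(y,\pi)$. Here $y$ is an $n$-input circuit of size at most $l$, and $\pi$ records the entries read in some evaluation of $y$ on all of $H$ that produces the correct labels. We call $\pi$ the *patch* of $T$. Distinct patches for the same circuit are incompatible. Therefore
$$Z_H(a)=\sum_TW_T(a),\qquad\text{where }W_T(a)=\Pr[\tilde a\text{ extends }\pi].$$
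Let $T^a(x)$ be the output of $y$ on $x$ when entries are taken from $\pi$ where it is defined, and from $a$ elsewhere.

**Claim 2.** *There is a key function for which every context has a decision tree as follows. The tree has depth at most $2q^5$, queries only valid names, and carries a list of at most $q^{10}$ runs at each leaf. Let $a$ be legal, $x\in\{0,1\}^n$ and $b\in\{0,1\}$. If at most half of the runs at the leaf reached by $a$ satisfy $T^a(x)=b$, then*
$$Z_{H+(x,b)}(a)\le0.6\,Z_H(a).$$

*Proof of claim.* When $Z_H(\bar\rho)>0$, let $\mu_\rho$ be the distribution on runs given by $\mu_\rho(T)=W_T(\bar\rho)/Z_H(\bar\rho)$. We use two families of probes, both defined without reference to $\kappa$.

The first family has one probe for each context. Given $\rho$, it draws $(y,\pi)$ from $\mu_\rho$ and returns $\operatorname{dom}\pi\setminus\operatorname{dom}\rho$. If $Z_H(\bar\rho)=0$, it returns the empty set.

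The second family has one probe for each context, each $x$, and each $\rho$ with at most $2q^5$ entries and $Z_H(\bar\rho)>0$. Given a partial assignment $\tau$, it draws $T=(y,\pi)$ from $\mu_\rho$ and computes $T^{\bar\tau}(x)$. It returns the set of names read outside $\operatorname{dom}\pi\cup\operatorname{dom}\tau$. An entry takes $O(q)$ bits to describe, so this family has at most $2^{q^7}$ probes with parameter $q$.

Apply Claim 1 with $t=2q^4$ to the first family and with $t=2q^7$ to the second. The total failure probability is at most $\sum_{q\ge q_0}(2^{-q^4}+2^{-q^7})<1$. Fix keys for which all these trees exist. The tree of a context will be the one for its first probe.

Let $\rho$ be a leaf of this tree, and let $a$ be a legal extension of $\rho$. The weight $W_T(a)$ is a product with one factor for each $v\in\operatorname{dom}\pi$. This factor can differ from the corresponding factor of $W_T(\bar\rho)$ only when $v\in U\setminus\operatorname{dom}\rho$. For such $v$, the ratio of the two factors is 0 or 1 if $\pi(v)=\bot$, and it lies in $[1,A_v/\lambda]$ otherwise. In both cases it is within $\beta_v$ of 1. Since $\rho$ is settled,
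$$\sum_T|W_T(a)-W_T(\bar\rho)|\le\varepsilon Z_H(\bar\rho).\tag{2}$$
If $Z_H(\bar\rho)=0$, then $Z_H(a)=0$ and the empty list will do. Assume $Z_H(\bar\rho)>0$.

For each $x$, take the tree for the second probe associated with $\rho$ and $x$. For a leaf $\tau$ of that tree and a bit $b$, let $F_{x,\tau,b}$ be the set of runs $T$ such that $T^{\bar\tau}(x)=b$ and the probe returns no valid name. There are $2^{O(q^9)}$ such sets. By Hoeffding's inequality and a union bound, there is a nonempty list of at most $q^{10}$ runs in which the frequency of every such set is within $\varepsilon$ of its $\mu_\rho$-measure. Put this list at $\rho$.

Now let $a,x,b$ satisfy the hypothesis of the claim, and let $\tau$ be the leaf that $a$ reaches in the second tree. If the probe returns no valid name for $T$, then $T^a(x)=T^{\bar\tau}(x)$, because $a$ is legal. Thus $F_{x,\tau,b}$ has frequency at most $1/2$ in the list. Since $\tau$ is settled,
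$$\mu_\rho\{T:T^a(x)=b\}\le\mu_\rho(F_{x,\tau,b})+\varepsilon\le\tfrac12+2\varepsilon.\tag{3}$$

For a run $T=(y,\pi)$, conditioning on $\tilde a$ extending $\pi$ does not affect the noise outside $\operatorname{dom}\pi$. So $y$ outputs $T^a(x)$ under $\tilde a$ with conditional probability at least $1-q\lambda=1-\varepsilon$. Combining this with (2) and (3),
$$
\begin{aligned}
Z_{H+(x,b)}(a)&\le\sum_{T:\,T^a(x)=b}W_T(a)+\varepsilon Z_H(a)\\
&\le(\tfrac12+3\varepsilon)Z_H(\bar\rho)+\varepsilon Z_H(a)\\
&\le\Big(\frac{1/2+3\varepsilon}{1-\varepsilon}+\varepsilon\Big)Z_H(a)\le0.6\,Z_H(a).\qquad\square
\end{aligned}
$$

Fix $\kappa$ as in Claim 2. Let $R$ encode two functions bit by bit. One is $\kappa$. The other maps $1^q$, a context and a path in its tree to the query or list at the end of that path. Both have polynomially bounded output length.

**Making up positions.** Fix a world as in the theorem. Using its $\mathrm{NP}^O$ oracle, the learner can compute $B$, $R$, the keys, the orders and the guides.

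At each long level $d$, the learner keeps a list of *anchors* $(r_1,e_1),\dots,(r_k,e_k)$, where
$$r_1<_d\dots<_dr_k\qquad\text{and}\qquad e_1<\dots<e_k.$$
The *last label* is $e_k$, or 0 if the list is empty. An index $j$ is *covered* if $j\le_dr_i$ for some $i$. For the least such $i$, its position is
$$\psi(j)=(e_i,\varphi_{r_i}(j)).$$
The map $\psi$ is strictly increasing on the covered indices. Appending an anchor changes no position that is already defined.

The learner follows. The circuit $h$ is described after it.

**Learner-CIRCUITS**$(0^n,0^l)$

1. Compute the true description $\sigma$ of the short levels. Start with $H$ and all anchor lists empty.
2. Walk down the tree of $(n,l,\sigma,H)$. When it queries a name with index $j$, first check whether $j$ is covered. If not, append $j$ as an anchor, labelled by the last label plus one. Answer $(B(j),\psi(j))$.
3. Read the list of runs at the leaf. At each long level, let $e^*$ be the least integer above the last label that is not a label in any of their patches.
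4. Build $h$ and ask it as an equivalence query. If it is correct, output it and stop.
5. Let $x$ be the counterexample and $b=1-h(x)$. Append $(x,b)$ to $H$.
6. At each long level, take the largest index of a valid name that some simulation in $h$ reads outside its patch on input $x$. If this index exists and is uncovered, append it as an anchor with label $e^*$.
7. If $|H|<M$, go to step 2.

A round raises each last label by at most $2q^5+q^{11}+1$. All labels therefore stay below $q^{13}<2^{5d}$, within the permitted range.

Define the *provisional position* $\psi^*(j)$ to be $\psi(j)$ if $j$ is covered at step 4, and $(e^*,0)$ otherwise. The circuit $h$ simulates every listed run $(y,\pi)$ on its input, and it outputs 1 if more than half of the simulations do.

In a simulation, queries of short level go to $O$, and names in the patch receive their patched entries. For any other name, validity and the bit are obtained from $O$, and an invalid name is treated as $\bot$. A comparison involving $\bot$ is answered no. The remaining comparisons are handled as follows.

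- If neither name is patched, ask $O$.
- If both are patched, compare their patched positions.
- If one has patched position $P$ and the other is an unpatched valid name with index $j$, compare $P$ with $\psi^*(j)$.

**Claim 3.** *The learner can construct $h$ as an $O$-circuit in polynomial time.*

*Proof of claim.* Only the third kind of comparison needs attention. The sets $\{j:\psi^*(j)<P\}$ and $\{j:\psi^*(j)\le P\}$ are initial segments of $<_d$. The label of $P$ differs from $e^*$. If it is larger, both segments are the whole level. If it is smaller, both contain only covered indices.

Given the anchors, the question whether some covered index has a given prefix and a position in a given interval is in $\mathrm{NP}^{O\oplus B}=\mathrm{NP}^O$. Binary search and prefix search therefore find the largest member of each segment, or show that the segment is empty. The learner hardwires the valid name of that member into $h$. Membership in the segment then takes one comparison query to $O$. Only polynomially many positions $P$ occur in the patches. □

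Suppose that the learner receives $M$ counterexamples. For the analysis, append the maximum of each long level as a final anchor with the next label, unless it is already covered. Now $\psi$ is defined and strictly increasing on every long level. Let $a$ be the legal assignment with
$$a(j\kappa(j))=(B(j),\psi(j)).$$
Evaluation under $a$ agrees with evaluation relative to $O$. All answers given in step 2 also agree with $a$.

Consider any round and its counterexample $x$. We check that the simulation of each listed run $T$ outputs $T^a(x)$. The only possible discrepancy is a comparison between a patched position and an index that was uncovered at step 4. By step 6, the final position of that index has label $e^*$. No patched position has this label, so the final and provisional positions give the same answer.

Since $h(x)\ne b$, Claim 2 applies in every round, always with the same assignment $a$. For the final list $H$ we get
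$$Z_H(a)\le0.6^{M}\,2^{l+1}<\tfrac12.$$
But a target circuit agrees with $H$ under $a$ and reads at most $q$ entries. With probability at least $1-\varepsilon$, the noise changes none of them. Hence $Z_H(a)\ge1-\varepsilon$, a contradiction. The learner thus succeeds within $M$ equivalence queries. □

## 4 Collapses from NP assistants

We now choose a world in which the ends of the orders encode a hard language. The useful property of guides is that they remain guides when elements are deleted from the order.

**Theorem 2.** *There is an oracle relative to which all of the following hold.*

1. CIRCUITS *is* FP*-learnable with an* NP*-assistant.*
2. $\mathrm{P^{NP}}\ne\mathrm L_2^p=\mathrm S_2^p=\mathrm{AM}=\mathrm{EXP^{NP}}$.
3. $\mathrm{EXP^{NP}}\subseteq(\mathrm{UP}\cap\mathrm{coUP})/\mathrm{poly}$*, and every language in $\mathrm{E^{NP}}$ has nondeterministic circuits with $O(n)$ wires.*

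*Proof.* Take $\kappa$ and $R$ from Theorem 1. We consider only worlds whose set $B$ has the following form.

- $B(00z)=R(z)$.
- For indices $r,j$ of the same level $d$ and $1\le i\le d$, the bit $B(01\langle r,j,i\rangle)$ is bit $i$ of $\varphi_r(j)$ if $j\le_dr$, and is 0 otherwise.
- The bits $B(1xz)$ with $|x|\ge1$ and $|z|=7|x|$ are unrestricted. We call them *coding bits*.
- All other bits are 0.

By Theorem 1, the locked oracle of every such world satisfies part 1.

A *condition* specifies finitely many coding bits and, at each level, an ordered initial segment together with the guides of its members. Only finitely many of the segments are nonempty. Their members are called *placed*. A *completion* is a world of the above form that agrees with the condition. Completions always exist: append the unplaced indices in any order, and give them the rank function as their guide.

**Claim 4.** *Let $W$ be a completion of a condition, and let $Q$ be a finite set of oracle queries. The condition can be extended, by placing at most $2|Q|$ indices and fixing at most $|Q|$ coding bits, so that every completion of the extension answers $Q$ as $W$ does.*

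*Proof of claim.* A comparison of valid names *mentions* their two indices. A query $0bv$ with $v$ valid mentions $r$ and $j$ if its index is $01\langle r,j,i\rangle$. It mentions a coding bit if its index is that of the coding bit. Every other query has the same answer in all the worlds under consideration.

Fix the mentioned coding bits as in $W$. At each level, append the mentioned unplaced indices to the segment, in the order they have in $W$. Give each newly placed $r$ its guide from $W$, restricted to the placed indices up to $r$. This restriction is strictly increasing, so we obtain a condition.

In any completion of it, two placed indices $r,j$ have the same relative order as in $W$. If $j\le_dr$, the value $\varphi_r(j)$ is also the same as in $W$. These data and the fixed coding bits determine the answers to $Q$. □

By the usual padded universal simulation, there are a deterministic machine $D$ and a nondeterministic oracle machine $N$ with the following properties. On inputs of length $m$, the machine $D$ asks at most $2^m$ questions of the form "does $N^X$ accept $w$?". On each such $w$, every path of $N$ makes at most $2^m$ queries to $X$. For every $X$, the language $L^X$ decided by $D$ is hard for $\mathrm{EXP}^{\mathrm{NP}^X}$. The reductions only add a fixed prefix and polynomial padding, and the padding is linear for languages in $\mathrm E^{\mathrm{NP}^X}$.

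Start with the empty condition. Stage $m=1,2,\dots$ has two steps.

*Fixing the computations.* Simulate $D$ on each $x\in\{0,1\}^m$. When it asks about $w$, check whether $N$ accepts $w$ relative to the locked oracle of some completion of the current condition. If so, preserve one accepting path using Claim 4, and answer yes. Otherwise answer no. Either answer is correct for all completions of all later conditions. The simulation therefore determines the final answer $L(x)$.

Through stage $m$, these steps place at most $\sum_{i\le m}2\cdot2^{3i}<2^{3m+2}$ indices. They also fix fewer than $2^{3m+2}$ coding bits.

*Coding the answers.* Earlier coding steps have not touched level $8m$, or the coding bits with $|x|=m$. For each $x\in\{0,1\}^m$, level $8m$ has $2^{7m-1}>2^{3m+2}$ indices that begin with $x$ followed by the bit $L(x)$. Choose an unplaced one, $j_x$.

Complete the order at level $8m$ so that the $2^m$ chosen indices come last. Complete all lower levels arbitrarily, using rank functions for all new guides. Finally, set every unfixed coding bit $B(1xz)$ with $|x|=m$ to $L(x)$.

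The stages determine a world. Let $O$ be its locked oracle, so that $L=L^O$ on nonempty inputs.

For $x$ of length $m$, order the strings $w$ for which $xw$ is a name of level $8m$ as follows. Those giving valid names come first, in the reverse of the order $<_{8m}$ on their indices. The others follow lexicographically. This is a linear order computable in $\mathrm P^O$. Its least element corresponds to $j_x$, and so begins with $L(x)$. Hence $L\in\mathrm L_2^p$ relative to $O$.

For every $x$, the equality $B(1xz)=L(x)$ fails for less than a fraction $2^{3m+2-7m}\le1/4$ of the strings $z$. Arthur can send a random $z$, and Merlin can reply with the key of $1xz$. Thus $L\in\mathrm{AM}$ relative to $O$. The equalities in part 2 follow from the hardness of $L$, since $\mathrm L_2^p\subseteq\mathrm S_2^p$ and both $\mathrm S_2^p$ and AM are contained in $\mathrm{EXP^{NP}}$. The inequality is the time hierarchy theorem relative to an $\mathrm{NP}^O$-complete set.

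Fewer than $2^{7m}$ coding bits with $|x|=m$ are incorrect in total. So some $z_m$ satisfies $B(1xz_m)=L(x)$ for all $x$ of length $m$. With $z_m$ as advice, $L$ reduces to $B\in\mathrm{UP}^O\cap\mathrm{coUP}^O$. A nondeterministic circuit for $L$ guesses a key of length $O(m)$ and uses one oracle gate. Composing with the padding reductions gives part 3. □

**Corollary 1.** *Let $\mathcal C$ be any of $\mathrm L_2^p$, $\mathrm S_2^p$, $\mathrm{AM}$, $\mathrm{ZPP^{NP}}$ and $\mathrm{PH}$. The following implication fails relative to an oracle: if* CIRCUITS *is* FP*-learnable with an* NP*-assistant and $\mathrm{NP}\subseteq(\mathrm{UP}\cap\mathrm{coUP})/\mathrm{poly}$, then $\mathcal C\subseteq\mathrm{P^{NP}}$.*

Theorem 1 also gives a general limit for classes that are defined from NP.

**Theorem 3.** *There is a set $R$ such that, for every oracle $B$ with $R\in\mathrm P^B$, some oracle $O$ satisfies $\mathrm{NP}^O=\mathrm{NP}^B$ and makes* CIRCUITS FP*-learnable with an* NP*-assistant.*

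*Proof.* Take $R$ and $\kappa$ from Theorem 1. Form a world from the nonempty strings of $B$, the lexicographic orders, and the rank functions as guides. Theorem 1 applies to its locked oracle $O$. Since $\kappa\in\mathrm{FP}^B$, we have $O\in\mathrm P^B$. Therefore $\mathrm{NP}^O=\mathrm{NP}^{O\oplus B}=\mathrm{NP}^B$. □

Passing from $B$ to $O$ preserves every $\Sigma_k^p$ with $k\ge1$, as well as $\mathrm{P^{NP}}$, $\mathrm{ZPP^{NP}}$, AM and NP/poly. Suppose a relation among these classes follows from learnability by a relativizing proof. Then it already holds, with no learning assumption, relative to every oracle that computes $R$ in polynomial time.

We finish with the collapse that learnability does give. Together with the theorem of [5] that $\mathrm{NP}\subseteq\mathrm{P/poly}$ implies $\mathrm{PH}=\mathrm{P^{prMA}}$, it recovers the collapse in [18].

**Theorem 4.** *Relative to every oracle, if* CIRCUITS *is* FP*-learnable with an* NP*-assistant, then $\mathrm{P^{prMA}}=\mathrm{P^{NP}}$, and some language in $\mathrm{E^{NP}}$ needs circuits of size $2^{\Omega(n)}$ at all large lengths $n$.*

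*Proof.* Choose $k$ so that the learner, and every computation of the assistant that it invokes, takes at most $(n+l)^k$ steps on targets of size at most $l$. Clock both machines accordingly, and put $l=\lfloor2^{n/(3k)}\rfloor$.

Simulate the learner while maintaining a partial function $g$ on $\{0,1\}^n$, initially empty. For each question, ask the NP oracle whether the assistant has an accepting path whose membership answers agree with each other and with $g$. If it does, find such a path, add its answers to $g$, and reply yes. Otherwise reply no. These replies are correct for every total extension of the final $g$.

For large $n$, at most $(n+l)^{2k}<2^n$ values are fixed. Extend $g$ to a function $f$ that differs from the learner's output circuit, or extend it by zeros if there is no such output. The learner fails on $f$, so $f$ has no circuit of size at most $l$. Its truth table was computed in time $2^{O(n)}$ with an NP oracle. This proves the lower bound.

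We now use the theorem of Impagliazzo and Wigderson [13], which also holds for oracle circuits [15]. For every $\delta>0$ there is a $\gamma>0$ such that the following holds for large $n$. From the truth table of an $n$-variable function of circuit size at least $2^{\delta n}$, one can compute in time $2^{O(n)}$ a multiset of strings that fools circuits of size $2^{\gamma n}$ with error at most $1/10$.

Given a prMA query, a $\mathrm{P^{NP}}$ machine computes such a multiset, taking $n$ to be a large enough multiple of the logarithm of the verifier's running time. It then asks whether some message of Merlin is accepted on a majority of these strings. This is an NP question, and its answer is correct on the promise. □

The learner of Theorem 1 needs its NP oracle to read the guides. If circuits could read them directly, the guides would become concepts that also have to be learned, and our proof does not handle this. Is there an oracle relative to which $\mathrm S_2^p\ne\mathrm{P^{NP}}$ and circuits are learnable in deterministic polynomial time from equivalence queries alone?
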